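# A Short Proof of Hardness for Minimizing Envy in Graphical House Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider house allocation in which the agents are the vertices of a graph and each agent has a set of preferred houses. An agent is envious if it receives none of its preferred houses while a neighbour receives one. Dhar, Hota, Dey and Kolay proved that minimizing the number of envious agents is NP-hard even when the agent graph is complete bipartite and each agent prefers at most two houses. Their proof starts from Clique on regular graphs and normalizes an allocation through repeated exchanges.

We give a direct reduction from Vertex Cover, with one short paragraph for each direction and no exchanges. It proves the same theorem under the further restriction that there are equally many houses and agents. A variant proves their two hardness results for agent graphs with small vertex covers. We also simplify their matching-based exact algorithm, obtaining running time $2^n(n+m)^{O(1)}$ for $n$ agents and $m$ houses on any agent graph.

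## 1 Introduction

When rooms or offices are handed out, some people usually miss out on what they wanted and see it go to someone else. The House Allocation problem asks for an assignment of one house to each agent under which as few agents as possible are in this position.

Dhar, Hota, Dey and Kolay [2] study the version in which agents compare themselves only with their neighbours in a graph. They call it *Optimal House Allocation of Agent Network*, which we shorten to OHAAN. They also study *Optimally Happy House Allocation of Agent Network*, which we call Happy-OHAAN. There, ties between minimum-envy allocations are broken in favour of giving more agents a preferred house.

Both problems are solvable in polynomial time if every agent prefers exactly one house [2, Theorem 1 and Corollary 3]. The central hardness theorem of that paper says that allowing two preferred houses makes them NP-hard, even on complete bipartite agent graphs [2, Theorem 4]. Our main purpose is to give a simpler proof of this theorem.

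### 1.1 Contributions

First, we prove the theorem in full, with the additional restriction that the number $m$ of houses equals the number $n$ of agents. This is Theorem 1 in Section 3.

The proof in [2] starts from Clique on $\delta$-regular graphs, takes $\delta$ agents for each vertex, and encodes a clique by the choice of houses that get occupied. To recover the clique, it first brings the allocation into a normal form. This takes three kinds of exchanges, the last of which shifts houses along a chain of agents and splits into two subcases. An edge count then completes the proof.

Our reduction uses a different mechanism. Every vertex gets a group of agents, and every edge gets a house. A group can be free of envy only if it occupies the houses of all edges at its vertex. A house has only one occupant, so in *every* allocation the groups containing an envious agent form a vertex cover. No normal form, regularity assumption or edge count is needed, and the only outside fact used is the NP-hardness of Vertex Cover. The reduction preserves the optimum, so it also gives hardness of approximation (Corollary 2).

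Next, we solve both problems in time $2^n(n+m)^{O(1)}$ on every agent graph (Theorem 3 in Section 4). The algorithm of [2, Theorem 8] has an additional factor of $4$ for each edge of the agent graph.

Finally, we adapt the reduction to agent graphs with a vertex cover of size at most $n^\varepsilon$, for any constant $\varepsilon\in(0,1)$ (Theorem 4 in Section 5). One argument covers both complete bipartite graphs and split graphs, which have separate exchange proofs in [2, Theorems 17 and 18]. Unlike those proofs, it needs at most two preferred houses per agent. The proof of Theorem 1 does not depend on Sections 4 and 5.

### 1.2 Related Work

Kamiyama, Manurangsi and Suksompong [7, Theorem 3.5] prove NP-hardness for complete agent graphs by a reduction from Minimum Coverage. Madathil, Misra and Sethia [9, Theorem 4.7] obtain this with at most two preferred houses per agent, starting from Clique on regular graphs. Dhar et al. [2], the work closest to ours, adapt that reduction to complete bipartite graphs. We know of no other earlier proof of their theorem.

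We borrow two devices from these papers: dummy houses, and agents who prefer a single house and so restrict where it can go. We also use the folklore observation that when $n=m$, a contested house cannot be left empty. On complete agent graphs, that observation makes the case $n=m$ solvable in polynomial time [9, Proposition 2.1]. Madathil et al. also give a reduction from Independent Set [9, Theorem 5.3], for the different objective of minimizing the maximum envy on a complete graph.

Beynier et al. [1] study envy along a network when $n=m$ and agents rank the houses, and prove hardness on several simple kinds of network. Hosseini et al. [5] and Inamdar, Jain and Pandey [6] minimize the total amount of envy over the edges, for identical and for general valuations respectively. The latter paper includes single-exponential algorithms for that objective on several graph classes.

## 2 Preliminaries

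An instance consists of a set $\mathcal A$ of $n$ agents, a graph $\mathcal G_{\mathcal A}$ on $\mathcal A$, a set $\mathcal H$ of $m\ge n$ houses, and a set $\mathcal P_a\subseteq\mathcal H$ of *preferred* houses for each agent $a$. A *dummy* house is one that nobody prefers.

An *allocation* is an injective map $\phi:\mathcal A\to\mathcal H$. Agent $a$ *holds* the house $\phi(a)$ and *sees* the houses held by its neighbours. It is *happy* if $\phi(a)\in\mathcal P_a$. It is *envious* if it is unhappy and sees a house of $\mathcal P_a$. The *envy* of $\phi$ is the number of envious agents.

> **OHAAN**
>
> **Input:** An instance $(\mathcal A,\mathcal H,\mathcal G_{\mathcal A},(\mathcal P_a)_{a\in\mathcal A})$.
>
> **Question:** Find an allocation of minimum envy.

> **Happy-OHAAN**
>
> **Input:** An instance $(\mathcal A,\mathcal H,\mathcal G_{\mathcal A},(\mathcal P_a)_{a\in\mathcal A})$.
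>
> **Question:** Among the allocations of minimum envy, find one with the most happy agents.

A solution to the second problem also solves the first. We therefore state hardness results for OHAAN only.

A *vertex cover* of a graph is a set of vertices containing an endpoint of every edge. The Vertex Cover problem asks whether a given graph has a vertex cover of size at most a given integer $k$. It is NP-hard [8].

## 3 Complete Bipartite Agent Graphs: A Direct Reduction

**Theorem 1.** *OHAAN is NP-hard even when $\mathcal G_{\mathcal A}$ is a complete bipartite graph, every agent prefers at most two houses, and $n=m$.*

**Proof.** Let $(G,k)$ be an instance of Vertex Cover, where $G=(V,E)$ has at least one edge. We build the following instance in polynomial time.

- There is a house $h_v$ for each $v\in V$ and a house $h_e$ for each $e\in E$. There are also $|E|$ dummy houses.
- For each $v\in V$, there is an agent $a_v$ who prefers only $h_v$. These agents form the set $\mathcal A_V$.
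- For each $e\in E$ and each endpoint $v$ of $e$, there is an agent $a_{v,e}$ who prefers $h_v$ and $h_e$. These agents form the set $\mathcal A_E$.
- The agent graph is the complete bipartite graph with sides $\mathcal A_V$ and $\mathcal A_E$.

Here $n=m=|V|+2|E|$, so every house is held in every allocation. The *group* of a vertex $v$ consists of $a_v$ and all the agents $a_{v,e}$. The groups partition the agents. We show that $G$ has a vertex cover of size at most $k$ if and only if some allocation has envy at most $k$.

**Forward direction.** Let $C$ be a minimum vertex cover, so that $|C|\le|E|$, and suppose $|C|\le k$. For each $v\notin C$, give $h_v$ to $a_v$ and give $h_e$ to each $a_{v,e}$. No house is used twice, since an edge has at most one endpoint outside $C$. For each $v\in C$, give $a_v$ a dummy house. Complete the allocation arbitrarily. If $v\notin C$, the whole group of $v$ is happy. If $v\in C$, an agent $a_{v,e}$ sees only dummy houses and houses $h_u$ with $u\notin C$, and it prefers none of these. So only the agents $a_v$ with $v\in C$ can be envious, and the envy is at most $k$.

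**Reverse direction.** Take an allocation of envy at most $k$, and let $C$ be the set of vertices whose group contains an envious agent. Then $|C|\le k$. Consider a vertex $v\notin C$. The house $h_v$ is held by an agent of $\mathcal A_V$, since otherwise $a_v$ would be envious. Hence every agent $a_{v,e}$ sees $h_v$ without holding it. As $a_{v,e}$ is not envious, it holds $h_e$. If both endpoints of an edge $e$ were outside $C$, two agents would therefore hold $h_e$. Thus $C$ is a vertex cover. ∎

The proof shows that the minimum envy equals the size of a minimum vertex cover of $G$. It also turns any allocation, in polynomial time, into a vertex cover of size at most its envy. Approximating minimum vertex cover within a factor of $1.36$ is NP-hard [3], which gives the following.

**Corollary 2.** *Under the restrictions of Theorem 1, it is NP-hard to approximate the minimum envy within a factor of $1.36$.*

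## 4 An Exact Algorithm

The algorithm of [2, Theorem 8] guesses who envies whom and who is happy, and then looks for a matching consistent with the guess. We keep this scheme but guess only one set of agents. Matching costs account for the rest, as they do in the algorithm of [2, Section 5] for small vertex covers.

**Theorem 3.** *Happy-OHAAN, and hence OHAAN, can be solved in time $2^n(n+m)^{O(1)}$ on every agent graph.*

**Proof.** Define the *score* of an allocation to be $n+1$ times its envy, plus its number of unhappy agents. At most $n$ agents are unhappy, so an allocation of minimum score solves Happy-OHAAN.

For each $U\subseteq\mathcal A$, form a bipartite graph $B_U$ between agents and houses. It joins $a$ to $h$ unless some neighbour of $a$ that belongs to $U$ prefers $h$. The matchings of $B_U$ that cover $\mathcal A$ are exactly the allocations in which no agent of $U$ sees a house it prefers. Give the edges of $B_U$ the costs

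$$
w_U(a,h)=\begin{cases}
0 & \text{if } h\in\mathcal P_a,\\
1 & \text{if } h\notin\mathcal P_a \text{ and } a\in U,\\
n+2 & \text{if } h\notin\mathcal P_a \text{ and } a\notin U.
\end{cases}
$$

For each of the $2^n$ sets $U$, compute in polynomial time a minimum-cost matching covering $\mathcal A$, if one exists. Return the cheapest matching found.

In a matching of $B_U$ covering $\mathcal A$, every envious agent is unhappy and lies outside $U$. So the cost is at least the score. Conversely, take an allocation $\phi$ of minimum score, and let $U$ consist of all agents who see no preferred house under $\phi$. Then $\phi$ is a matching of $B_U$. Its cost equals its score, because the unhappy agents outside $U$ are exactly the envious agents. Hence the returned allocation has minimum score. ∎

## 5 Agent Graphs with Small Vertex Covers

We make two changes to the reduction of Section 3. Padding makes one side of the agent graph small relative to $n$. Merging some pairs of groups lowers the number of agents who prefer any one house. The resulting statement implies both Theorem 17 and Theorem 18 of [2].

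A *split graph* is a graph whose vertices can be partitioned into a clique and an independent set. Write $\alpha(G)$ for the size of a largest independent set of $G$. We use two classical facts. Computing $\alpha$ is NP-hard on graphs of maximum degree three [4]. Subdividing an edge twice increases $\alpha$ by exactly one [10].

**Theorem 4.** *Fix $\varepsilon\in(0,1)$. OHAAN is NP-hard on each of the following classes of agent graphs:*

1. *complete bipartite graphs with a side of size at most $n^\varepsilon$;*
2. *split graphs whose largest clique has size at most $n^\varepsilon$.*

*In both cases this holds even when $n=m$, every agent prefers at most two houses, and every house is preferred by at most three agents.*

**Proof.** Take a graph of maximum degree three and subdivide every edge twice. Call the result $G=(V,E)$, and let $N=|V|$. By the two facts above, computing $\alpha(G)$ is NP-hard.

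Pair each vertex of degree three in $G$ with one of its neighbours. These pairs are disjoint, since vertices of degree three are at distance at least three from each other. The pairs and the remaining single vertices partition $V$ into $r$ *blocks*. Let $F$ be the set of edges joining different blocks. Every vertex lies on at most two edges of $F$.

Put $t=(N+1)^{\lceil 1/\varepsilon\rceil}$, and build the following instance in polynomial time.

- The houses are $h_v$ for $v\in V$, $h_e$ for $e\in F$, padding houses $g_1,\dots,g_t$, and $r+|F|+t-N$ dummy houses. There are at least $r$ dummy houses.
- The set $\mathcal A_1$ has an agent $a_Q$ for each block $Q$. This agent prefers the houses $h_v$ with $v\in Q$.
- The set $\mathcal A_2$ has an agent $a_{v,e}$ for each $e\in F$ and each endpoint $v$ of $e$. This agent prefers $h_v$ and $h_e$. For each padding house, $\mathcal A_2$ also has two agents who prefer only that house.
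- Every agent of $\mathcal A_1$ is adjacent to every agent of $\mathcal A_2$. For class 2, we also make $\mathcal A_1$ a clique. There are no other edges.

We have $n=m=r+2|F|+2t$, and the bounds on preferences hold. The side $\mathcal A_1$ and every clique have size at most $r+1\le N+1\le t^\varepsilon\le n^\varepsilon$. It remains to show that, for either agent graph, the minimum envy is $r-\alpha(G)$.

**Forward direction.** Let $I$ be a largest independent set. It contains at most one vertex of each block and at most one endpoint of each edge. For each $v\in I$, we can therefore give $h_v$ to the agent of its block and give $h_e$ to each $a_{v,e}$. Give dummy houses to the other $r-|I|$ agents of $\mathcal A_1$, and complete the allocation arbitrarily. Agents of $\mathcal A_2$ see only dummy houses and houses $h_v$ with $v\in I$. Every agent who prefers such a house $h_v$ is happy. So only the $r-|I|$ agents of $\mathcal A_1$ with dummy houses can be envious.

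**Reverse direction.** Let the group of a block $Q$ consist of $a_Q$ and the agents $a_{v,e}$ with $v\in Q$. The groups are disjoint, so in an allocation of envy $k$, at least $r-k$ blocks have no envious agent in their group. From each such block $Q$, choose a vertex $v$ whose house $h_v$ is held by an agent of $\mathcal A_1$. Such a vertex exists, because every house is held and $a_Q$ is not envious. Each $a_{v,e}$ then sees $h_v$ without holding it, and so holds $h_e$. An edge $e$ between two chosen vertices would lie in $F$, and two agents would hold $h_e$. Hence the chosen vertices are independent, and $k\ge r-\alpha(G)$. ∎

## 6 Conclusion

The hardness of minimizing envy on complete bipartite agent graphs, with at most two preferred houses per agent, follows from a single conflict: the groups of two adjacent vertices need the same house. The same conflict gives hardness on complete bipartite and split graphs with vertex covers of size at most $n^\varepsilon$.

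Corollary 2 rules out a polynomial-time approximation scheme under the restrictions of Theorem 1, unless $\mathsf P=\mathsf{NP}$. We leave open the best approximation ratio achievable under those restrictions.

## References

[1] A. Beynier, Y. Chevaleyre, L. Gourvès, A. Harutyunyan, J. Lesca, N. Maudet and A. Wilczynski. Local envy-freeness in house allocation problems. *Autonomous Agents and Multi-Agent Systems*, 33(5):591–627, 2019.

[2] A. Dhar, A. Hota, P. Dey and S. Kolay. Minimizing envy and maximizing happiness in graphical house allocation. arXiv:2505.00296, 2025.

[3] I. Dinur and S. Safra. On the hardness of approximating minimum vertex cover. *Annals of Mathematics*, 162(1):439–485, 2005.

[4] M. R. Garey, D. S. Johnson and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1(3):237–267, 1976.

[5] H. Hosseini, J. Payan, R. Sengupta, R. Vaish and V. Viswanathan. Graphical house allocation. In *Proceedings of AAMAS*, 2023. arXiv:2301.01323.

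[6] T. Inamdar, P. Jain and P. Pandey. Minimum envy graphical house allocation beyond identical valuations. arXiv:2601.15864, 2026.

[7] N. Kamiyama, P. Manurangsi and W. Suksompong. On the complexity of fair house allocation. *Operations Research Letters*, 49(4):572–577, 2021. Numbering follows arXiv:2106.06925.

[8] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum Press, 1972.

[9] J. Madathil, N. Misra and A. Sethia. The cost and complexity of minimizing envy in house allocation. arXiv:2406.09744, 2024.

[10] S. Poljak. A note on stable sets and colorings of graphs. *Commentationes Mathematicae Universitatis Carolinae*, 15(2):307–309, 1974.
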